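\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mesh Independence of Iterates in Sparse Poisson Control:\\
Superpolynomial Lower Bounds for the Majorized ABCD Method and Polynomial Upper Bounds for a Primal--Dual Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical mesh independence principle asks that the discrete iterates of a method approximate its iterates in function space, and that both stop after nearly the same number of steps. We decide whether it holds, with constants polynomial in the inverse Tikhonov parameter $1/\alpha$, for two accelerated methods. The problem is $L^1$-sparse control of the Poisson equation with Dirichlet conditions on a convex polytope and bounds $a<0<b$.

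For the majorized accelerated block coordinate descent (mABCD) method without restarts it fails, whatever the data. For every small $\alpha$ we construct a starting point, within $\alpha^{1/2}$ of the dual solution in $C^3$, from which one control iterate has a fixed positive $L^2$-distance from all piecewise linear functions with at most $\exp(\alpha^{-1/8})$ elements. On dyadic meshes of width at least $\exp(-\alpha^{-1/8})$, the nodal values of such starting points do not determine the iteration number up to any fixed factor. An explicit example with zero starting point gives a superpolynomial bound in the maximum norm.

For a Chambolle--Pock iteration with mass lumping the principle holds, on quasi-uniform meshes and for starting points in $W^{1,4}_0$. The control iterates have error $O(\alpha^{-3/2}h)$ uniformly in the iteration index, and the iteration numbers for a step-length test with tolerance $\varepsilon$ differ by at most one once $h\le c\alpha^{3/2}\varepsilon$.

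\medskip\noindent\textbf{Keywords} PDE-constrained optimization $\cdot$ Sparsity $\cdot$ Accelerated block coordinate descent $\cdot$ Primal--dual method $\cdot$ Mesh independence $\cdot$ Lower bounds
\end{abstract}

\section{Introduction}\label{sec:1}

Algorithms for PDE-constrained optimization are usually designed in function space and then run on a finite element mesh. The analysis in function space predicts the computation only if the discrete run follows the continuous one on meshes that can be afforded. We study this question for the sparse control problem
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{y,u}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2+\beta\|u\|_{L^1(\Omega)}\\
&\ \text{s.t.}\ \ -\Delta y=u+y_r\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad a\le u\le b\ \text{ a.e.},
\end{aligned}\right.\tag{P}
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega)$. The $L^1$ term makes the optimal control vanish on part of the domain \cite{Stadler}. The following assumption is in force throughout.

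\begin{assumption}\label{ass:1}
The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded open convex polytope. The data $y_d,y_r\in L^2(\Omega)$, $\beta>0$ and $a<0<b$ are fixed, and $0<\alpha\le1$.
\end{assumption}

The condition number of \eqref{P} is of order $1/\alpha$, which is the reason for using accelerated methods. An accelerated proximal gradient method was applied in \cite{SB}. Song, Chen and Yu \cite{SCY} solve the dual problem by combining the mABCD method of Cui \cite{Cui} with a symmetric Gauss--Seidel (sGS) sweep, and they observe iteration numbers that hardly depend on the mesh size $h$. To explain this, Song, Sun and Toh \cite{SST} compare the constants in the $O(1/k^2)$ bounds for the discrete and the continuous method. They conclude that the two have asymptotically the same convergence behavior.

A comparison of upper bounds does not compare the runs themselves. The classical principle of Allgower, B\"ohmer, Potra and Rheinboldt \cite{ABPR} for Newton's method does. It states that the discrete iterates approximate the continuous ones with the order of the discretization, uniformly in the iteration index $k$, and that the iteration numbers differ by at most one. Mesh independence results are also known for the gradient projection method \cite{KS} and for semismooth Newton methods \cite{HU}; see \cite{PH} for mesh dependence in active set methods. We know of no result of the classical kind, positive or negative, for an accelerated method for \eqref{P}. Since acceleration concerns the dependence on $\alpha$, the principle is useful here only if its constants depend moderately on $\alpha$.

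Our main result is that, for the sGS-mABCD method, these constants are not polynomial in $1/\alpha$ for \emph{any} data satisfying Assumption~\ref{ass:1}. For small $\alpha$, Theorem~\ref{thm:all} constructs a small smooth perturbation of the dual solution from which one of the first $\alpha^{-1/4}$ control iterates cannot be resolved in $L^2$ with $\exp(\alpha^{-1/8})$ linear elements. This is a bound on the best approximation, so it applies to every discrete scheme with linear elements and also to adaptive meshes. The theorem further shows that the iteration number cannot be recovered on dyadic meshes of width at least $\exp(-\alpha^{-1/8})$. These starting points are finely tuned. Theorem~\ref{thm:explicit} needs no such tuning: with zero starting point and a single Fourier mode as desired state, an iterate with index $k\asymp\alpha^{-1/12}$ switches between its bounds $\exp(c\sqrt k)$ times along one segment.

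Acceleration itself is not the obstacle for \eqref{P}. Theorem~\ref{thm:pd} proves both parts of the classical principle, with constants of order $\alpha^{-3/2}$, for a primal--dual iteration with contraction factor $1-c\sqrt\alpha$. It requires quasi-uniform meshes and a starting point in $W_0^{1,4}$, but neither strict complementarity nor closeness to the solution. The iteration is that of Chambolle and Pock \cite{CP}, and its rate is known. What we add is the comparison with its discretization.

The closest earlier work to our lower bounds is that of Attia and Koren \cite{AK}. They build a smooth convex function of one variable, adapted to the trajectory, on which Nesterov's method amplifies an initial error exponentially; see \cite{ZYKH} for a remedy by regularization. Our amplification mechanism is theirs: one step at high curvature is followed by many steps at zero curvature. In \eqref{P}, however, the objective is given, there is a single kink to work with, and all points of $\Omega$ are coupled by the PDE. We show that returns to this one kink produce a binary tree of expanding branches. We then show that the coupling is negligible both at frequency zero and at very high frequencies. Oscillations of the continuous-time accelerated flow around the kink of $|x|$ were studied in \cite{AAD}.

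Section~\ref{sec:2} recalls the dual problem and the method. Section~\ref{sec:3} introduces the discretization and proves an error estimate with an exponential constant. Section~\ref{sec:4} analyzes the iteration where the optimal control vanishes. Section~\ref{sec:5} contains the three theorems, and Section~\ref{sec:6} concludes.

\section{Duality-based approach}\label{sec:2}

\subsection{Dual of problem (P)}

Let $L=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and let $S=L^{-1}$. We write $\Pi_I$ for the pointwise projection onto an interval $I$ and set
\[
\omega=b-a,\qquad b_0=\min\{-a,b\}.
\]
Up to a constant, the dual of \eqref{P} is
\begin{equation}\label{D}
\min_{\lambda,p,\mu}\ \tfrac12\|Lp-y_d\|^2+\tfrac1{2\alpha}\|p-\lambda-\mu\|^2+(p,y_r)+\delta_{[-\beta,\beta]}(\lambda)+\int_\Omega\max\{a\mu,b\mu\}\,dx,\tag{D}
\end{equation}
where $\delta$ denotes the indicator function. If $y^*$ is the optimal state, the optimal control and a dual solution are given by
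\[
p^*=S(y_d-y^*),\quad \lambda^*=\Pi_{[-\beta,\beta]}(p^*),\quad u^*=\Pi_{[a,b]}\Big(\frac{p^*-\lambda^*}\alpha\Big),\quad \mu^*=p^*-\lambda^*-\alpha u^*.
\]
Since $a\le u^*\le b$, the function $p^*$ is bounded in $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ uniformly in $\alpha$, and it vanishes on $\partial\Omega$. Hence there is an open axis-parallel cube $Q\subset\Omega$, independent of $\alpha$, such that
\begin{equation}\label{cube}
|p^*|\le\beta/2,\qquad \lambda^*=p^*,\qquad u^*=\mu^*=0\qquad\text{on }Q.
\end{equation}

\subsection{The sGS-mABCD method in Hilbert space}

Put $R=(I+\alpha L^2)^{-1}$ and $q=\alpha(LRy_d-Ry_r)$. For fixed $\lambda$ and $\mu$, the minimizer of \eqref{D} in $p$ is $q+R(\lambda+\mu)$. We shall use the identity
\begin{equation}\label{resolvent}
(I+\mathrm i\sqrt\alpha L)^{-1}=R-\mathrm i\sqrt\alpha\,LR=I-\mathrm i\sqrt\alpha\,(S+\mathrm i\sqrt\alpha)^{-1}.
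\end{equation}
Let $t_0=0$, $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$ and $\tau_k=t_k^2$. Then
\begin{equation}\label{tk}
t_1=1,\qquad \tau_k-\tau_{k-1}=t_k,\qquad \tfrac12\le t_k-t_{k-1}\le1,\qquad k/2\le t_k\le k .
\end{equation}

\begin{algo}[sGS-mABCD method for \eqref{D}]\label{alg:1}
Fix $\gamma\ge1$ and set $(\tilde\lambda^1,\tilde\mu^1)=(\lambda^0,\mu^0)$. For $k=1,2,\dots$, perform the following steps.

\noindent\textbf{Step 1} Compute, row by row,
\begin{align*}
\hat p^k&=q+R(\tilde\lambda^k+\tilde\mu^k), & \lambda^k&=\Pi_{[-\beta,\beta]}(\hat p^k-\tilde\mu^k),\\
p^k&=q+R(\lambda^k+\tilde\mu^k), & \xi^k&=\tilde\mu^k+\gamma^{-1}(p^k-\lambda^k-\tilde\mu^k),\\
u^k&=\Pi_{[a,b]}(\gamma\xi^k/\alpha), & \mu^k&=\xi^k-\alpha u^k/\gamma .
\end{align*}
\textbf{Step 2} Set $\tilde\lambda^{k+1}=\lambda^k+\frac{t_k-1}{t_{k+1}}(\lambda^k-\lambda^{k-1})$ and $\tilde\mu^{k+1}=\mu^k+\frac{t_k-1}{t_{k+1}}(\mu^k-\mu^{k-1})$.
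\end{algo}

For $\gamma=1$ this is \cite[Algorithm 3]{SST}, and $u^k=(p^k-\lambda^k-\mu^k)/\alpha$ is the associated control. A larger $\gamma$ adds the proximal term $\frac{\gamma-1}{2\alpha}\|\mu-\tilde\mu^k\|^2$ to the $\mu$-subproblem. The solution above is a fixed point, with $\xi^*=\mu^*+\alpha u^*/\gamma$. The map $\xi^k\mapsto\mu^k$ is pointwise $1$-Lipschitz.

\section{Finite element discretization}\label{sec:3}

\subsection{Piecewise linear elements}

For the upper bounds we use a shape-regular, quasi-uniform family of simplicial meshes of $\Omega$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. We denote by $I_h$ the nodal interpolation, by $P_h$ the $L^2$-projection and by $L_h$ the Galerkin Laplacian, and we put $S_h=L_h^{-1}P_h$. The lumped inner product is $(v_h,w_h)_h=\int_\Omega I_h(v_hw_h)\,dx$.

The following estimates are standard; see \cite{BS} and \cite[Chapter 15]{Thomee}. For $v_h,w_h\in V_h$, $v\in W_0^{1,4}(\Omega)$ and $f\in L^2(\Omega)$,
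\begin{gather}
\|v_h\|^2\le\|v_h\|_h^2\le(n+2)\|v_h\|^2,\qquad |(v_h,w_h)_h-(v_h,w_h)|\le Ch\|\nabla v_h\|\,\|w_h\|,\label{F1}\\
\|v-I_hv\|+h\|\nabla I_hv\|\le Ch\|\nabla v\|_{L^4},\label{F2}\\
\|Sf-S_hf\|+\|Sf-I_hSf\|\le Ch^2\|f\|,\qquad \|\nabla Sf\|_{L^4}\le C\|f\|.\label{F3}
\end{gather}

\subsection{The discretized sGS-mABCD method}

Define $\pi_h:V_h\to V_h$ by $(\pi_hv_h,w_h)_h=(v_h,w_h)$. The discrete method \cite[Algorithm 5]{SST} arises from Algorithm~\ref{alg:1} with $\gamma=n+2$ as follows. Replace $L,y_d,y_r$ by $L_h,P_hy_d,P_hy_r$, apply the projections at the nodes, and use
\begin{gather*}
\lambda_h^k=I_h\Pi_{[-\beta,\beta]}\big(\tilde\lambda_h^k+\pi_h(\hat p_h^k-\tilde\mu_h^k-\tilde\lambda_h^k)\big),\\
\xi_h^k=\pi_h\tilde\mu_h^k+\gamma^{-1}(p_h^k-\lambda_h^k-\tilde\mu_h^k),\qquad
\mu_h^k=\pi_h^{-1}(\xi_h^k-\alpha u_h^k/\gamma).
\end{gather*}

\begin{proposition}\label{prop:upper}
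Let $\lambda^0,\mu^0\in W_0^{1,4}(\Omega)$ and $\gamma=n+2$, and start the discrete method from $(I_h\lambda^0,I_h\mu^0)$. Then
\[
\|u^k-u_h^k\|\le C^k\alpha^{-3/2}h\qquad(k\ge1),
\]
where $C$ depends only on the data, the mesh constants and the $W^{1,4}$-norms of $\lambda^0$ and $\mu^0$.
\end{proposition}

\begin{proof}
We have $\|R\|\le1$, $\|LR\|\le\alpha^{-1/2}$ and $\|Lq\|\le C$. By induction, $\hat p^k,\lambda^k,p^k,\xi^k,\mu^k$ are bounded by $C^k$ in $L^2$ and by $C^k\alpha^{-1/2}$ in $W_0^{1,4}$.

By \eqref{resolvent}, the resolvent identity and \eqref{F3}, the operators $R$ and $\sqrt\alpha LR$ differ from their discrete counterparts by at most $C\alpha^{-1/2}h^2$ in norm. By \eqref{F1}, the operators $\pi_h^{\pm1}$ are uniformly bounded and $\|\pi_h^{\pm1}v_h-v_h\|\le Ch\|\nabla v_h\|$. Together with \eqref{F2}, this shows that the nodal interpolants of the five variables satisfy the discrete recursion, with $u_h^k$ eliminated, up to residuals of norm $C^k\alpha^{-1/2}h$.

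Each line of that recursion is Lipschitz in $L^2$ with an absolute constant, by \eqref{F1}. Hence $\|I_h\xi^k-\xi_h^k\|\le C^k\alpha^{-1/2}h$ with a larger $C$. The formula for $u^k$ and \eqref{F2} give the claim.
\end{proof}

\begin{remark}
The limit of the discrete method of \cite{SST} is thus Algorithm~\ref{alg:1} with $\gamma=n+2$, whereas the continuous method stated there has $\gamma=1$. Our lower bounds hold for every fixed $\gamma\ge1$ and cover both.
\end{remark}

\section{The iteration in the region of sparsity}\label{sec:4}

\subsection{A scalar recursion}\label{sec:scalar}

Suppose that the projection defining $\lambda^k$ is inactive at a point $x$. Then $m^k=\gamma\mu^k(x)/\alpha$ and $u^k=u^k(x)$ satisfy
\begin{equation}\label{scalar}
X^k=\tilde m^k+f^k,\quad u^k=\Pi_{[a,b]}(X^k),\quad m^k=X^k-u^k,\quad \tilde m^{k+1}=m^k+\tfrac{t_k-1}{t_{k+1}}(m^k-m^{k-1}),
\end{equation}
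with $\tilde m^1=m^0$ and $f^k=(p^k(x)-\hat p^k(x))/\alpha$. This is FISTA \cite{BT} for the function $\max\{am,bm\}$, perturbed by $f^k$. If $|f^k|\le\omega$ for all $k$, then $|m^k-m^{k-1}|\le2\omega k$, and therefore
\begin{equation}\label{crude}
|m^k|,\ |\tilde m^k|\le|m^0|+2\omega k^2 .
\end{equation}

We use the auxiliary sequence from the usual convergence proof of FISTA, namely $Z^0=m^0$ and $Z^k=m^{k-1}+t_k(m^k-m^{k-1})$. We also put $Y^k=\tau_km^k$. Then $Y^0=0$ and $\tilde m^k=m^{k-1}+(Z^{k-1}-m^{k-1})/t_k$, and \eqref{tk} gives
\begin{equation}\label{YZ}
Z^k=Z^{k-1}+t_k(f^k-u^k),\qquad Y^k=Y^{k-1}+t_kZ^k,\qquad \tau_kX^k=Y^{k-1}+t_kZ^{k-1}+\tau_kf^k .
\end{equation}
One can read $Y$ and $Z$ as the position and velocity of a particle in a V-shaped potential. We follow the particles that land exactly on the kink each time they cross it.

In the rest of this subsection $W$ is a large parameter. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $a$ and $b$, and $o(1)$ is uniform as $W\to\infty$. An \emph{orbit} is a solution of \eqref{scalar} with
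\begin{equation}\label{phi}
|f^k|\le\phi\le W^{-2/3}\qquad\text{for all }k .
\end{equation}
Let $b(\zeta)=-a$ for $\zeta>0$ and $b(\zeta)=b$ for $\zeta<0$. A \emph{gate} is a triple $(k,\zeta,\ell)$ with $k\ge0$, $\zeta\ne0$ and
\begin{equation}\label{gate}
\Big|\frac{\ell}{\max\{t_k,\sqrt{2|\zeta|/b(\zeta)}\}}-1\Big|\le W^{-1/4}.
\end{equation}
It is \emph{regular} if $W/2\le|\zeta|\le2W$ and $t_k\le W^{2/3}$. In that case $cW^{1/2}\le\ell\le2W^{2/3}$. An orbit \emph{passes} the gate with \emph{coordinate} $v\in[a,b]$ if
\[
Y^k=0\qquad\text{and}\qquad|Z^k-(\zeta-\ell v)|\le10\phi W/b_0 .
\]

\begin{lemma}\label{lem:flight}
There is $\theta\in(0,b_0]$ such that, for large $W$, every regular gate $(k,\zeta,\ell)$ has two children. Each child consists of a gate $(j,\zeta',\ell')$, a center $v_*\in[a+2\theta,b-2\theta]$ and an affine map $A:\mathbb R\to\mathbb R$, with the following properties.
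\begin{enumerate}
\item[(i)] We have $\tau_j-\tau_k\asymp W$, $|\zeta'+\zeta|\le CW^{2/3}$, $|A'|\ge cW^{1/3}$ and $A(v_*)\in\{a,b\}$. The two centers are at least $4\theta$ apart.
\item[(ii)] Suppose that an orbit passes $(k,\zeta,\ell)$ with coordinate $v$, where $|v-v_*|\le\theta$. Then $u^i\in\{a,b\}$ for $k<i<j$, and $X^j=A(v+e)$ with $|e|\le C\phi W^{1/2}$. If moreover $X^j\in[a,b]$, the orbit passes $(j,\zeta',\ell')$ with coordinate $u^j=X^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\zeta>0$. The other case follows by changing all signs and replacing $[a,b]$ by $[-b,-a]$. For $j>k$ put
\[
d_j=\tau_j-\tau_k=\sum_{i=k+1}^jt_i,\qquad w_j=\frac1{d_j}\sum_{i=k+1}^jt_id_i,\qquad v_j=\frac{\zeta-bw_j}{\ell}.
\]
With $d_k=0$ we have $2t_id_i=d_i^2-d_{i-1}^2+t_i^2$. This and the definition of $w_j$ give
\begin{equation}\label{wj}
0\le2w_j-d_j\le t_j,\qquad w_j-w_{j-1}=t_j\Big(1-\frac{w_{j-1}}{d_j}\Big)>0\quad(j\ge k+2).
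\end{equation}
Since $w_{k+1}=t_{k+1}$, the sequence $v_j$ decreases from $v_{k+1}>b$ to $-\infty$.

\emph{Choice of the children.} Consider any $j\ge k+2$ for which $[v_j,v_{j-1}]$ meets $[a,b]$. From $v_{j-1}\ge a$ and \eqref{wj} we get $d_{j-1}\le2\zeta/b+O(W^{2/3})$, and hence $t_j=O(W^{2/3})$. Using also $v_j\le b$, we obtain
\begin{equation}\label{dj}
d_j=2\zeta/b+O(W^{2/3})\le5W/b_0,\qquad v_{j-1}-v_j=\big(\tfrac12+o(1)\big)\,bt_j/\ell .
\end{equation}
Now $t_j^2=\tau_k+d_j$, so \eqref{gate} yields $c\ell^2\le t_j^2\le(1+o(1))(1+|a|/b)\ell^2$. Therefore
\[
c\le v_{j-1}-v_j\le\tfrac12\sqrt{b\omega}+o(1).
\]
Since $\sqrt{b\omega}<\omega$, we can fix $\theta$ so small that all these gaps lie between $4\theta$ and $\frac12(\omega-5\theta)$. Then at least two of the numbers $v_j$ belong to $[a+2\theta,b-2\theta]$. For two such indices $j$ define
\[
v_*=v_j,\qquad A(v)=b+\frac{\ell d_j}{\tau_j}(v_j-v),\qquad \ell'=t_j-\frac{\tau_j}{d_j},\qquad \zeta'=b(w_j-d_j+\ell').
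\]
Assertion (i) follows from \eqref{wj}, \eqref{dj} and $\tau_j\le C\ell^2$. Moreover $\zeta'<0$, $\ell'=(1+O(W^{-1/3}))t_j$ and $2|\zeta'|/b=(1+O(W^{-1/3}))d_j$. As $d_j\le\tau_j$, the triple $(j,\zeta',\ell')$ satisfies \eqref{gate}.

\emph{Proof of (ii).} Let $k<i\le j$ and suppose that $u^l=b$ for $k<l<i$. Summing \eqref{YZ} from $Y^k=0$ gives
\begin{equation}\label{free}
\tau_i(X^i-b)=\sum_{l=k+1}^it_l\Big(Z^k-bd_l+\sum_{r=k+1}^lt_rf^r\Big)=d_i(Z^k-bw_i+e_i),\qquad|e_i|\le\phi d_j .
\end{equation}
Here $Z^k-bw_i+e_i=\ell\big(v_i-v+O(\phi W^{1/2})\big)$, and $\phi W^{1/2}=o(1)$. For $i<j$ we have $v_i-v\ge3\theta$, so $X^i>b$ and $u^i=b$. By induction, \eqref{free} holds for $i=j$. This is the formula $X^j=A(v+e)$.

If $X^j\in[a,b]$, then $u^j=X^j$ and $Y^j=0$. Solving \eqref{free} for $Z^k$ gives $Z^k=bw_j-(\tau_j/d_j)(b-u^j)-e_j$. Consequently,
\[
Z^j=Z^k-bd_j+t_j(b-u^j)+\sum_{r=k+1}^jt_rf^r=\zeta'-\ell'u^j+e',\qquad|e'|\le2\phi d_j\le10\phi W/b_0 .\qedhere
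\]
\end{proof}

Take as root the gate $(0,W,\ell_0)$ with $\ell_0=\sqrt{2W/|a|}$. An orbit with $m^0=W-\ell_0v$, $v\in[a,b]$, passes it with coordinate $v$. By Lemma~\ref{lem:flight}(i), a descendant of generation $i$ has $\tau_k\asymp iW$ and $\big||\zeta|-W\big|\le CiW^{2/3}$. Hence, for a small $c_0>0$, all descendants up to generation
\[
N=\lfloor c_0W^{1/3}\rfloor
\]
exist and are regular. The index $k$ of a gate of generation $i\le N$ satisfies
\begin{equation}\label{times}
k\asymp\sqrt{iW},\qquad k\le2W^{2/3}.
\end{equation}
The next proposition uses the whole tree, and the one after it uses a single branch.

\begin{proposition}\label{prop:tree}
Let $W$ be large. Let $m^0$ and all $f^k$ depend continuously on a parameter in an interval $J$, let \eqref{phi} hold, and suppose that $m^0(J)\supset[W/2,2W]$. Then, for some $k\asymp W^{2/3}$ with $k\le 2W^{2/3}$, there are at least $2^N/(2W^{2/3})$ disjoint compact subintervals of $J$ on each of which $u^k$ takes both values $a$ and $b$.
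\end{proposition}

\begin{proof}
We assign to each gate a compact interval on which all orbits pass that gate, with a coordinate that maps the interval continuously onto $[a,b]$. For the root this is possible by assumption.

Given such an interval and a child, choose a subinterval that the coordinate maps onto $[v_*-\theta,v_*+\theta]$. On it $X^j$ is continuous. By Lemma~\ref{lem:flight} it takes values below $a$ and above $b$, because $|A'|(\theta-o(1))>\omega$. Hence $X^j$ maps a further subinterval onto $[a,b]$, and we assign this one to the child.

The intervals of two siblings are disjoint, since their centers are at least $4\theta$ apart. Generation $N$ therefore has $2^N$ disjoint intervals. By \eqref{times} they share at most $2W^{2/3}$ indices.
\end{proof}

\begin{proposition}\label{prop:branch}
Let $W$ be large. For $1\le i\le N$ there are an index $k_i$ satisfying \eqref{times}, a number $D_i\ge W^{i/4}$ and an affine map $\Xi_i:[a,b]\to[0,2W]$ with $|\Xi_i'|=\ell_0/D_i$, such that the ranges of the $\Xi_i$ decrease with $i$ and the following holds. If an orbit has $m^0=\Xi_i(v)$ and $\phi W^{1/2}D_i\le c$, then
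\[
|u^{k_i}-v|\le C\phi W^{1/2}D_i\qquad\text{and}\qquad|u^k|\ge\theta\quad\text{for }1\le k<k_i .
\]
\end{proposition}

\begin{proof}
In each generation choose a child whose center has modulus at least $2\theta$. Let $k_l$ and $A_l$ be the indices and maps along this branch. Put $B_l=A_l\circ\dots\circ A_1$, $B_0=\mathrm{id}$, $D_l=|B_l'|$ and $\Xi_i=W-\ell_0B_i^{-1}$. By Lemma~\ref{lem:flight}(i), the set $A_l^{-1}([a,b])$ lies within $o(1)$ of the center of the $l$-th child, and so in $[a,b]$. This gives the assertions on $D_i$ and $\Xi_i$.

Let $\nu_l=B_l(B_i^{-1}v)$. For $l<i$, the number $\nu_l$ is within $o(1)$ of the next center. Put $E_0=0$ and $E_l=|X^{k_l}-\nu_l|$. As long as $E_l\le\theta/2$, Lemma~\ref{lem:flight}(ii) applies and gives $E_{l+1}\le|A_{l+1}'|(E_l+C\phi W^{1/2})$. Hence
\[
E_l\le C\phi W^{1/2}D_l\sum_{r=0}^{l-1}D_r^{-1}\le2C\phi W^{1/2}D_i ,
\]
which is at most $\theta/2$ if $c$ is small. The induction therefore reaches $l=i$, and $|u^{k_i}-v|\le E_i$. Before the index $k_i$, each $u^k$ either belongs to $\{a,b\}$ or lies within $\theta$ of a chosen center.
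\end{proof}

\subsection{Periodic solutions}

To use these results we need situations in which $f^k$ is small. Let $M\ge1$, and consider continuous functions on $\mathbb R^n$ with period $2/M$ in each variable. Write $\bar v$ for the mean of $v$ and $[v]$ for the root mean square of $v-\bar v$. Let $\mathcal R=(I+\alpha\Delta^2)^{-1}$ act by Fourier series, and put $\kappa=1/(\alpha M^4)$. The operator $\mathcal R$ preserves means. Since $\sum_{l\in\mathbb Z^n\setminus\{0\}}(\pi|l|)^{-8}\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Rper}
[\mathcal Rv]\le\|\mathcal Rv-\bar v\|_\infty\le\kappa[v].
\end{equation}

The \emph{free iteration} is Algorithm~\ref{alg:1} on these functions, with $q=0$, with $\mathcal R$ in place of $R$, and with the projection $\Pi_{[-\beta,\beta]}$ omitted. Put $s^k=\lambda^k+\mu^k$ and $\tilde s^k=\tilde\lambda^k+\tilde\mu^k$. Then $\hat p^k=\mathcal R\tilde s^k$ and $p^k=\mathcal R\hat p^k$. So \eqref{scalar} holds at every point, and
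\begin{equation}\label{fs}
\alpha f^k=-\mathcal R(I-\mathcal R)\tilde s^k,\qquad s^k=\big((1-\gamma^{-1})\mathcal R+\gamma^{-1}\mathcal R^2\big)\tilde s^k-\alpha u^k/\gamma .
\end{equation}
In the formula for $f^k$, the factor $I-\mathcal R$ removes the mean and the factor $\mathcal R$ damps everything else.

\begin{lemma}\label{lem:per}
Let $\kappa\le1/6$, $k_0\in\{0,1\}$ and $\Sigma=\max\{[s^{k_0}],2\alpha\omega\}$. Then the free iteration satisfies $[\tilde s^k]\le3\Sigma$ and $\|f^k\|_\infty\le3\kappa\Sigma/\alpha$ for all $k>k_0$.
\end{lemma}

\begin{proof}
We have $\tilde s^{k_0+1}=s^{k_0}$; for $k_0=1$ this is because $t_1=1$. If $[s^i]\le\Sigma$ for $k_0\le i<k$, then $[\tilde s^k]\le3\Sigma$. By \eqref{Rper} and \eqref{fs}, $[s^k]\le3\kappa\Sigma+\alpha\omega\le\Sigma$, which closes the induction. The bound on $f^k$ follows from \eqref{Rper}, since $(I-\mathcal R)\tilde s^k$ has mean zero and $[(I-\mathcal R)\tilde s^k]\le[\tilde s^k]$.
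\end{proof}

\subsection{Localization}

We now place a periodic solution inside the cube $Q$ of \eqref{cube}. Fix a smaller concentric cube $Q'$ with
\begin{equation}\label{thin}
\omega\,|Q\setminus Q'|^{1/2}\le\tfrac1{100}\,\theta\,|Q'|^{1/2}.
\end{equation}
Fix also $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline{Q'}$. Neither depends on $\alpha$.

\begin{lemma}\label{lem:loc}
There is $c_1\in(0,1]$ such that the following holds for all small $\alpha$. Let $m^0$ be continuous and $2/M$-periodic, with $\kappa\le1/6$, $\|m^0\|_\infty\le\alpha^{-1/2}$ and $[m^0]\le2\omega$. Mark by a ring the free iteration started from $(0,\alpha m^0/\gamma)$. Then $\|\mathring f^k\|_\infty\le6\omega\kappa$ for all $k\geq 1$. Moreover, Algorithm~\ref{alg:1} started from
\begin{equation}\label{start}
\lambda^0=\lambda^*,\qquad\mu^0=\mu^*+\chi\,\alpha m^0/\gamma
\end{equation}
satisfies
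\[
\|u^k-\mathring u^k\|_{L^2(Q')}+\|u^k-u^*\|_{L^2(\Omega\setminus Q)}\le\alpha\qquad\text{for }1\le k\le c_1\alpha^{-1/4}.
\]
\end{lemma}

\begin{proof}
\emph{Size of the free iteration.} In this step we omit the rings. Lemma~\ref{lem:per} with $k_0=0$ and $\Sigma=2\alpha\omega$ gives the bound on $f^k$. Let $k\le\alpha^{-1/4}$. By \eqref{crude}, $\mu^k$ and $\tilde\mu^k$ are $O(\sqrt\alpha)$ in the maximum norm. The function $\lambda^k=\mathcal R\tilde s^k-\tilde\mu^k$ has the same mean as $\tilde\lambda^k$, which is zero by induction. Thus \eqref{Rper} gives $\|\lambda^k\|_\infty\le3\kappa\Sigma+2\|\tilde\mu^k\|_\infty=O(\sqrt\alpha)$. The same bound follows for $\tilde\lambda^k$, $\hat p^k$, $p^k$ and $\xi^k$.

\emph{A weighted estimate.} We use the method of Combes and Thomas \cite{CT}. Let $T$ be the closure of $\{0<\chi<1\}$, and put
\[
\psi=\tfrac14\alpha^{-1/4}\operatorname{dist}(\cdot,T),\qquad\|v\|_\psi=\|e^\psi v\| .
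\]
For a real $F\in L^2(\Omega)$, let $w=(I+\mathrm i\sqrt\alpha L)^{-1}F$, $v=e^\psi w$ and $E=\|v\|^2+\sqrt\alpha\|\nabla v\|^2$. Testing the equation with the complex conjugate of $e^{2\psi}w$ gives
\[
\Big|\,\|v\|^2+\mathrm i\sqrt\alpha\|\nabla v\|^2\Big|\le\|F\|_\psi\|v\|+\sqrt\alpha\big(\|v\nabla\psi\|^2+2\|\nabla v\|\,\|v\nabla\psi\|\big)\le\|F\|_\psi\|v\|+\tfrac5{16}E .
\]
The left side is at least $E/\sqrt2$, so $\|v\|\le3\|F\|_\psi$. By \eqref{resolvent},
\begin{equation}\label{weighted}
\|RF\|_\psi\le3\|F\|_\psi .
\end{equation}

\emph{Comparison.} Eliminate $u^k$ from Algorithm~\ref{alg:1}. For each remaining variable, insert its value at the solution plus $\chi$ times its value in the free iteration. The starting values, Step 2 and the line for $\xi^k$ hold exactly. The line for $\lambda^k$ also holds exactly, by \eqref{cube} and $\|\mathring\lambda^k\|_\infty\le\beta/2$. Since $\xi^*=0$ on $Q$, the line for $\mu^k$ holds outside $T$ and has a bounded residual on $T$.

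For the two lines containing $R$, note that every periodic $v$ satisfies
\[
\chi\mathcal Rv-R(\chi v)=RF,\qquad F=\alpha\big(\Delta^2(\chi\mathcal Rv)-\chi\Delta^2\mathcal Rv\big).
\]
The function $F$ is supported in $T$, and $\|F\|\le C\alpha\|\mathcal Rv\|_{H^3(Q)}\le C\|v\|_\infty$. Here we used that $\alpha(1+r^3)/(1+\alpha r^4)$ is bounded uniformly in $r\ge0$ and $\alpha\le1$. Since $\psi=0$ on $T$, estimate \eqref{weighted} shows that all residuals have $\|\cdot\|_\psi$-norm at most $C$.

Again by \eqref{weighted}, every line is Lipschitz in $\|\cdot\|_\psi$ with an absolute constant. Therefore
\[
\|\xi^k-\xi^*-\chi\mathring\xi^k\|_\psi\le C_1^k\qquad(1\le k\le\alpha^{-1/4}),
\]
with $C_1\geq 2$ independent of $\alpha$, $M$ and $m^0$. The set $Q'\cup(\Omega\setminus Q)$ has a distance $d_0>0$ from $T$. Hence the quantity to be estimated is at most $2\gamma\alpha^{-1}C_1^k\exp(-d_0\alpha^{-1/4}/4)$. It suffices to take $c_1=\min\{1,d_0/(8\log C_1)\}$.
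\end{proof}

\section{Robustness with respect to $h$}\label{sec:5}

\subsection{Lower bounds for the sGS-mABCD method}

Call a starting point \emph{near-optimal} if
\[
\lambda^0=\lambda^*,\qquad\mu^0-\mu^*\in C_c^\infty(\Omega),\qquad\|\mu^0-\mu^*\|_{C^3(\overline\Omega)}\le\alpha^{1/2}.
\]
Near-optimal starting points are bounded in $W_0^{1,4}$ uniformly in $\alpha$, because $\lambda^*$ and $\mu^*$ are $1$-Lipschitz functions of $p^*$. So Proposition~\ref{prop:upper} applies to all of them with the same constant. The iteration number of a run is
\[
k(\varepsilon)=\inf\{k\ge1:\|u^k-u^*\|\le\varepsilon\}.
\]

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass:1} hold. There is $\varepsilon_0>0$, depending only on the data, with the following property. For all $\gamma\ge1$ and $\Gamma\ge1$ there is $\alpha_0>0$ such that Algorithm~\ref{alg:1} satisfies (a) and (b) whenever $\alpha\le\alpha_0$.
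\begin{enumerate}
\item[(a)] There are a near-optimal starting point and an index $k\le\alpha^{-1/4}$ such that
\[
\|u^k-v\|\ge\varepsilon_0
\]
for every function $v$, continuous or not, that is piecewise linear on a simplicial mesh of $\Omega$ with at most $\exp(\alpha^{-1/8})$ elements.
\item[(b)] There are two near-optimal starting points and a tolerance $\varepsilon\in\{\varepsilon_0,10\varepsilon_0\}$ with the following properties. For every integer $l\geq0$ with $2^l\le\exp(\alpha^{-1/8})$, the starting points coincide at all $x$ with $x_1\in2^{-l}\mathbb Z$. Their iteration numbers $k(\cdot)$ and $k'(\cdot)$ satisfy
\[
k'(4\varepsilon)>\Gamma\,k(\varepsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $o(1)$ refers to $\alpha\to0$. Put $\varepsilon_0=\theta|Q'|^{1/2}/50$, and define $W$ by $2W^{2/3}=c_1\alpha^{-1/4}$. Then $W\asymp\alpha^{-3/8}$ and $N\asymp\alpha^{-1/8}$. All indices $k_i$ of Proposition~\ref{prop:branch} lie in the range of Lemma~\ref{lem:loc}.

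In each part we use one generation $i$ with $i\asymp N$, and we let $M$ be the power of two in $[D_i^{1/3},2D_i^{1/3})$. Since $\log M\ge\frac i{12}\log W$, for small $\alpha$ we have
\begin{equation}\label{M}
M\ge\exp(2\alpha^{-1/8}),\qquad\kappa W^{1/2}D_i\le\frac{W^{1/2}}{\alpha M}=o(1).
\end{equation}
All our profiles have the form $m^0(x)=\Xi_i(\eta_0+\eta_1\cos\pi Mx_1)$, with the argument in $[a,b]$. They satisfy
\[
[m^0]\le\omega\ell_0/D_i=o(1),\qquad\|m^0\|_{C^3}\le2W+C\ell_0M^3/D_i\le CW.
\]
Thus Lemma~\ref{lem:loc} applies. The starting point \eqref{start} is near-optimal because $\alpha W\asymp\alpha^{5/8}$.

(a) Take $i=N$ and $m^0=\Xi_N(b_0\cos\pi Mx_1)$. By \eqref{M}, Proposition~\ref{prop:branch} applies at every point with $\phi=6\omega\kappa$. Together with Lemma~\ref{lem:loc} it gives
\[
\|u^{k_N}-b_0\cos\pi Mx_1\|_{L^2(Q')}=o(1).
\]
Almost every line in the direction $x_1$ meets each element in an interval or not at all. So $v$ has at most $\exp(\alpha^{-1/8})=o(M)$ affine pieces on it. Hence $v$ is affine on a fraction $1-o(1)$ of the periods $[2j/M,2(j+1)/M]$ in $Q'$. On each period, $\cos\pi Mx_1$ is orthogonal to all affine functions. Integrating over the lines, we obtain
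\[
\|u^{k_N}-v\|\ge\big(2^{-1/2}-o(1)\big)b_0|Q'|^{1/2}\ge\varepsilon_0 .
\]

(b) By \eqref{times} we can choose $i=\lfloor cN/\Gamma^4\rfloor$ so that $k_N\ge\Gamma^2k_i$. Consider the constant profiles $m_1=\Xi_i(0)$ and $m_2=\Xi_N(b)$, both of which lie in the range of $\Xi_i$. For constant profiles $\mathring f^k=0$. Proposition~\ref{prop:branch} with $\phi=0$ shows that
\begin{equation}\label{const}
\mathring u^{k_i}=0\ \text{ for }m_1,\qquad|\mathring u^k|\ge\theta\ \ (1\le k\le k_N)\ \text{ for }m_2 .
\end{equation}
Consider also the oscillating profiles
\[
\hat m_1=\frac{m_1+m_2}2+\frac{m_1-m_2}2\cos\pi Mx_1,\qquad\hat m_2=\frac{m_1+m_2}2-\frac{m_1-m_2}2\cos\pi Mx_1 .
\]
At the points named in (b), $Mx_1$ is an even integer. There $\hat m_1=m_1$ and $\hat m_2=m_2$.

For any of the four profiles, let $\theta G_k$ be the root mean square of $\mathring u^k$ over a period. Lemma~\ref{lem:loc} and \eqref{thin} give, uniformly for $k\le k_N$,
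\begin{equation}\label{G}
G_k-o(1)\le\frac{\|u^k-u^*\|}{50\,\varepsilon_0}\le G_k+\frac1{100}+o(1).
\end{equation}
The profiles $\hat m_1$ and $\hat m_2$ are translates of each other, so they have the same numbers $G_k$. We call these $\hat G_k$ and distinguish two cases.

Suppose that $\hat G_k\le1/10$ for some $k\le\Gamma k_i$, and take $\varepsilon=10\varepsilon_0$. By \eqref{G}, the run from $\hat m_2$ has $k(\varepsilon)\le\Gamma k_i$. By \eqref{const} and \eqref{G}, the run from $m_2$ has $k'(4\varepsilon)>k_N\ge\Gamma^2k_i$.

Otherwise take $\varepsilon=\varepsilon_0$. Then the run from $m_1$ has $k(\varepsilon)\le k_i$, and the run from $\hat m_1$ has $k'(4\varepsilon)>\Gamma k_i$.
\end{proof}

\begin{remark}
Part (a) excludes every estimate $\|u^k-u_h^k\|\le C(k/\alpha)^Ch^s$ with $s>0$ that is uniform over near-optimal starting points. In part (b), take a mesh whose nodes have $x_1\in2^{-l}\mathbb Z$, such as the uniform mesh of width $2^{-l}$ on the unit square. A deterministic discrete method started from the nodal interpolant, as in \cite{SST}, returns the same iteration number $k_h$ for both starting points, whatever its stopping rule. So even the weak relation $\Gamma^{-1/2}k(4\varepsilon)\le k_h\le\Gamma^{1/2}k(\varepsilon)$ fails for one of them. Neither part contradicts \emph{upper bounds} on the iteration number that are uniform in $h$.
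\end{remark}

The same mechanism acts from the usual zero starting point.

\begin{theorem}\label{thm:explicit}
Let $\Omega=(0,1)^2$, $y_r=0$ and $a=-b$, and fix $b,\beta>0$ and $\gamma\ge1$. Let
\[
y_d=\sin(\pi Mx_1)\sin(\pi Mx_2),\qquad M=\lceil\alpha^{-5/16}\rceil ,
\]
and start Algorithm~\ref{alg:1} from $\lambda^0=\mu^0=0$. There is $c>0$ such that, for all small $\alpha$, the following holds at some index $k\asymp\alpha^{-1/12}$. The segment $J=[0,\frac1{2M}]\times\{\frac1{2M}\}$ contains at least $\exp(c\sqrt k)$ disjoint intervals on each of which $u^k$ takes both values $-b$ and $b$. Consequently $\|u^k-v\|_{L^\infty(\Omega)}\ge b$ for every continuous $v$ that is piecewise linear on fewer than $\exp(c\sqrt k)$ triangles.
\end{theorem}

\begin{proof}
For small $\alpha$ the solution is $u^*=\mu^*=0$ and $\lambda^*=p^*=y_d/(2\pi^2M^2)$. Run the free iteration from $(-p^*,0)$. Since $a=-b$, all its variables are odd under reflection in each line $x_1\in M^{-1}\mathbb Z$ or $x_2\in M^{-1}\mathbb Z$. Such functions have mean zero. Expansion in sine series shows that $\mathcal R$ acts on them as $R$ acts on their restrictions to $\Omega$.

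We have $\mathcal Rp^*=rp^*$ with $r=(1+4\pi^4\alpha M^4)^{-1}\asymp\kappa\asymp\alpha^{1/4}$. By \eqref{fs},
\[
f^1=2Wy_d,\qquad W:=\frac{r(1-r)}{4\pi^2M^2\alpha}\asymp\alpha^{-1/8},\qquad[s^1]\le r[p^*]+\alpha\omega\le C\alpha W .
\]
Lemma~\ref{lem:per} with $k_0=1$ gives $\|f^k\|_\infty\le C\kappa W\le W^{-2/3}$ for $k\ge2$. Because $t_1=1$, the initial data $(m^0,f^1)=(0,2Wy_d)$ and $(2Wy_d,0)$ produce the same $m^k$ and $u^k$ in \eqref{scalar} for $k\ge1$.

By \eqref{crude}, \eqref{Rper} and Lemma~\ref{lem:per}, the free variable $\lambda^k=\mathcal R\tilde s^k-\tilde\mu^k$ tends to zero uniformly for $k\le2W^{2/3}$ as $\alpha\to0$. So does $p^*$, and hence $|p^*+\lambda^k|\le\beta$. For these $k$, the solution plus the free iteration is therefore exactly the run of Algorithm~\ref{alg:1}.

On $J$, the function $2Wy_d$ takes all values in $[0,2W]$. Proposition~\ref{prop:tree} gives the intervals, since $N\asymp W^{1/3}\asymp\sqrt k$. If $\|u^k-v\|_{L^\infty}<b$, then $v$ changes sign on each of them. A continuous piecewise linear function changes sign along $J$ at most once per triangle.
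\end{proof}

\subsection{An accelerated method that satisfies the principle}

The lower bounds come from repeated expansion. We now use an iteration that reaches the accelerated rate by a long proximal step and contracts in a fixed norm. Let
\[
g(s)=\tfrac\alpha2s^2+\beta|s|+\delta_{[a,b]}(s),\qquad\sigma=\frac{\sqrt\alpha}{6\|S\|},\qquad\rho=\frac1{1+2\sigma/3}.
\]
The proximal map of $(\sigma/\alpha)g$ is
\[
\Psi(s)=\Pi_{[a,b]}\Big(\frac{s-\Pi_{[-\sigma\beta/\alpha,\,\sigma\beta/\alpha]}(s)}{1+\sigma}\Big).
\]
It has Lipschitz constant $1/(1+\sigma)$, and $\Psi(0)=0$. Define $\widehat S_h:V_h\to V_h$ by $(\nabla\widehat S_hu_h,\nabla v_h)=(u_h,v_h)_h$. As a map from $(V_h,\|\cdot\|_h)$ to $L^2(\Omega)$ it has the adjoint $S_h$. By \eqref{F1}, its norm is at most $3\|S\|$.

\begin{algo}[Chambolle--Pock iteration for \eqref{P} and its discretization]\label{alg:2}
Given $z^0=(u^0,y^0)$, set $z_h^0=(I_hu^0,I_hy^0)$. For $k=1,2,\dots$, compute $z^k=(u^k,y^k)$ and $z_h^k=(u_h^k,y_h^k)$ by
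\begin{align*}
u^k&=\Psi\big(u^{k-1}+\tfrac\sigma\alpha S(y_d-y^{k-1})\big),&
y^k&=\frac{y^{k-1}+\sigma S(2u^k-u^{k-1}+y_r)}{1+\sigma},\\
u_h^k&=I_h\Psi\big(u_h^{k-1}+\tfrac\sigma\alpha S_h(y_d-y_h^{k-1})\big),&
y_h^k&=\frac{y_h^{k-1}+\sigma\widehat S_h(2u_h^k-u_h^{k-1})+\sigma S_hy_r}{1+\sigma}.
\end{align*}
\end{algo}

Each step costs two Poisson solves. Put
\[
\|(u,y)\|_{\mathcal M}^2=\alpha\|u\|^2-2\sigma(Su,y)+\|y\|^2,
\]
and define $\|\cdot\|_{\mathcal M_h}$ on $V_h\times L^2(\Omega)$ in the same way, with $\|u\|_h$ and $\widehat S_h$. Let $K(\varepsilon)$ be the first $k$ with $\|z^k-z^{k-1}\|_{\mathcal M}\le\varepsilon$, and let $K_h(\varepsilon)$ be the first $k$ with $\|z_h^k-z_h^{k-1}\|_{\mathcal M_h}\le\varepsilon$.

\begin{theorem}\label{thm:pd}
Let Assumption~\ref{ass:1} hold, let the meshes be as in Section~\ref{sec:3}, and let $u^0,y^0\in W_0^{1,4}(\Omega)$. The two iterations of Algorithm~\ref{alg:2} contract with factor $\rho$ in the norms $\|\cdot\|_{\mathcal M}$ and $\|\cdot\|_{\mathcal M_h}$, respectively, and $z^k\to(u^*,y^*)$. Moreover,
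\begin{gather}
\sup_{k\ge0}\big(\sqrt\alpha\,\|u^k-u_h^k\|+\|y^k-y_h^k\|\big)\le Ch/\alpha,\label{track}\\
|K_h(\varepsilon)-K(\varepsilon)|\le1\qquad\text{whenever }h\le c\,\alpha^{3/2}\varepsilon .\label{count}
\end{gather}
The constants depend only on the data, the mesh constants and the $W^{1,4}$-norms of $u^0$ and $y^0$.
\end{theorem}

\begin{proof}
\emph{Stability.} Following \cite{HY}, write the iteration as $0\in\mathcal M(z^k-z^{k-1})+\sigma\mathcal A(z^k)$, where
\[
\mathcal M=\begin{pmatrix}\alpha I&-\sigma S\\-\sigma S&I\end{pmatrix},\qquad
\mathcal A(u,y)=\begin{pmatrix}\partial g(u)+S(y-y_d)\\y-S(u+y_r)\end{pmatrix}.
\]
Let $|z|^2=\alpha\|u\|^2+\|y\|^2$. The operator $\mathcal A$ is strongly monotone with modulus one with respect to $|\cdot|$, and $0\in\mathcal A(u^*,y^*)$. The choice of $\sigma$ gives $\frac12|z|^2\le\|z\|_{\mathcal M}^2\le\frac32|z|^2$.

Suppose that a second sequence satisfies the inclusion with $\sigma(e_u^k,e_y^k)$ in place of $0$. Let $E^k$ be the difference of the two sequences. Testing with $E^k$ yields
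\begin{equation}\label{stab}
\big(1+\tfrac23\sigma\big)\|E^k\|_{\mathcal M}\le\|E^{k-1}\|_{\mathcal M}+\sqrt2\,\sigma\big(\alpha^{-1/2}\|e_u^k\|+\|e_y^k\|\big).
\end{equation}
The same argument applies to the discrete iteration on $(V_h,\|\cdot\|_h)\times L^2(\Omega)$. With zero residuals we obtain the two contraction properties.

\emph{Regularity.} The controls $u^k$ are uniformly bounded, and $y^k$ is a convex combination of $y^{k-1}$ and $S(2u^k-u^{k-1}+y_r)$. Hence $\|y^k\|\le C$. The chain rule and \eqref{F3} give $u^k\in W_0^{1,4}(\Omega)$ and
\[
(1+\sigma)\|\nabla u^k\|_{L^4}\le\|\nabla u^{k-1}\|_{L^4}+C\sigma/\alpha,\qquad\text{so that}\qquad\sup_k\|\nabla u^k\|_{L^4}\le C/\alpha .
\]

\emph{Consistency.} Since $\Psi$ acts pointwise, the pair $(I_hu^k,y^k)$ satisfies the discrete inclusion with residuals equal, up to sign, to
\[
e_u^k=(I_hS-S_h)(y_d-y^{k-1}),\qquad e_y^k=(S-\widehat S_hI_h)(2u^k-u^{k-1})+(S-S_h)y_r .
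\]
Write $S-\widehat S_hI_h=(S-S_h)+S_h(I-I_h)+(S_h-\widehat S_h)I_h$. Then \eqref{F1}--\eqref{F3} give
\begin{equation}\label{cons}
\|(S-\widehat S_hI_h)v\|\le Ch\|\nabla v\|_{L^4}\qquad(v\in W_0^{1,4}(\Omega)).
\end{equation}
Thus $\|e_u^k\|_h\le Ch^2$ and $\|e_y^k\|\le Ch/\alpha$. The initial difference is $O(h)$. By induction, the discrete form of \eqref{stab} gives $\|(I_hu^k,y^k)-z_h^k\|_{\mathcal M_h}\le Ch/\alpha$ for all $k$. With \eqref{F2} this proves \eqref{track}.

\emph{Iteration numbers.} Put $\eta=h/\alpha$ and $(v,w)=z^k-z^{k-1}$. Let $r_k$ and $r_{k,h}$ be the continuous and discrete step lengths. By \eqref{F1}, \eqref{F2} and \eqref{cons},
\[
\big|\|I_hv\|_h-\|v\|\big|+\|\widehat S_hI_hv-Sv\|\le C\eta .
\]
Hence $\|(I_hv,w)\|_{\mathcal M_h}^2$ differs from $r_k^2$ by at most $C\eta(r_k+\eta)$, and the square roots differ by at most $C\eta$. The previous step now gives $|r_k-r_{k,h}|\le C\eta$.

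For a small $c$, the condition in \eqref{count} implies $C\eta\le(1-\rho)\varepsilon$. If $r_k\le\varepsilon$, then $r_{k+1}\le\rho\varepsilon$ by contraction, and so $r_{k+1,h}\le\varepsilon$. Thus $K_h(\varepsilon)\le K(\varepsilon)+1$. Exchanging the two iterations gives the reverse inequality.
\end{proof}

\begin{remark}
The contrast with Theorem~\ref{thm:all}(b) is not caused by the different stopping test. By \eqref{track}, two runs of Algorithm~\ref{alg:2} whose starting points have the same nodal values produce controls within $2C\alpha^{-3/2}h$ of each other at every step. Hence $k'(4\varepsilon)\le k(\varepsilon)$ once $h\le c\alpha^{3/2}\varepsilon$.
\end{remark}

\section{Concluding remarks}\label{sec:6}

A complexity bound that is uniform in $h$ does not imply that a discrete method follows its continuous model on meshes of moderate size. For every sparse Poisson control problem satisfying Assumption~\ref{ass:1}, the sGS-mABCD method has runs starting near the solution that linear elements can follow only with superpolynomially many unknowns in $1/\alpha$. A primal--dual iteration with the accelerated linear rate satisfies the classical principle with polynomial constants.

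We have not determined the exact growth of the constant for the sGS-mABCD method. Our lower bounds give $\exp(c\sqrt k)$, and Proposition~\ref{prop:upper} gives $\exp(Ck)$. The lower bounds are asymptotic in $\alpha$, and they do not cover restarted variants, operators with variable coefficients, or the cases $a=0$ and $b=0$.

\end{document}
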